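# The Landscape of the Subspace Power Method for Linearly Independent Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace power method (SPM) decomposes a symmetric tensor by searching for rank-1 tensors in the column space of an unfolding. Kileel and Pereira conjectured that its objective has no bad local maxima when the rank does not exceed the dimension. We disprove the conjecture at every order and identify when its conclusion does hold. For unfoldings along two modes, there are no bad local maxima if the Gram matrix of the components has condition number at most 3, or if the rank is at most 3. Neither bound can be raised. For unfoldings along $n$ modes, the threshold on the condition number is $\Theta(n)$, and for incoherent components the sharp constant is $2n-1$. We also give linearly independent components on which SPM fails from a random start with probability tending to one. For random components, in contrast, the conjecture holds with high probability at every order.

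## 1 Introduction

Parameter estimation in latent variable models and the identification of neural networks can often be reduced to a symmetric tensor decomposition [1, 3, 4]. One observes a tensor of order $k\ge3$,

$$
\mathcal T=\sum_{i=1}^r\lambda_i a_i^{\otimes k},
$$

with unit vectors $a_i\in\mathbb R^d$ and nonzero weights $\lambda_i$, and wishes to recover the $a_i$. Suppose they are linearly independent. For $2\le n<k$, the $d^n\times d^{k-n}$ unfolding of $\mathcal T$ then has column space $\mathcal A=\operatorname{Span}\{a_1^{\otimes n},\dots,a_r^{\otimes n}\}$, whose only rank-1 elements are multiples of the $a_i^{\otimes n}$. The subspace power method of Kileel and Pereira [6] looks for these elements by gradient ascent on

$$
\max_{\|x\|=1}F(x),\qquad F(x)=\|Px^{\otimes n}\|_F^2, \tag{1}
$$

where $P$ is the orthogonal projection onto $\mathcal A$. Its default choice is $n=\lceil k/2\rceil$. The two-mode choice $n=2$ is available at every order.

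The global maximizers of (1) are the vectors $\pm a_i$, so the main question concerns the other local maximizers. For orthonormal components and $n=2$, Wang and Song [9] showed that the matrix form of the problem has none. Nearly orthonormal components are treated in [3, 4]. Kileel and Pereira reported a bad local maximum with $d=4$ and $r=5$. In the preprint of [6], they conjectured that none exists when $r\le d$.

The strongest guarantee we know is due to Kileel, Klock and Pereira [5, Theorem 7]. Its hypothesis forces the Gram matrix $G$ of the components to satisfy $\|G\|\le1+1/(6n^2)$, and $\|G\|\le61/60$ when $n=2$. For random components this covers only a small constant ratio $r/d$. At larger ranks, their analysis is restricted to a superlevel set of $F$.

In this paper we settle the conjecture. It is false: for $n=2$, the five vectors $a_i\propto e_i+\mathbf 1$ in $\mathbb R^5$ produce a strict bad local maximum at $\mathbf 1/\sqrt5$. Our main results locate the boundary between the two behaviors. For $n=2$, bad local maxima are impossible up to condition number 3 and up to rank 3, and they occur immediately beyond either value. For larger $n$, the admissible condition number grows linearly in $n$, whereas the earlier sufficient condition tightens with $n$. For random components, the conjecture holds with high probability in the entire range $r\le d$.

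Section 2 fixes notation. Section 3 presents the counterexamples, and Section 4 gives the conditions that exclude them. All proofs are in Section 5.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $x^ay^b$ for $x^{\otimes a}\otimes y^{\otimes b}$. The symbol $\circ$ denotes entrywise products and powers. Let $A=[a_1,\dots,a_r]$, $G=A^TA$ and $H=G^{\circ n}$. The *condition number* and the *coherence* of the components are

$$
\kappa=\frac{\lambda_{\max}(G)}{\lambda_{\min}(G)},\qquad \vartheta=\max_{i\ne l}|G_{il}|.
$$

The matrix $H$ is invertible in every setting below. Hence, for any order-$n$ tensor $X$,

$$
\|PX\|_F^2=v^TH^{-1}v,\qquad v_i=\langle X,a_i^n\rangle. \tag{2}
$$

To a unit vector $x$ we attach the quantities

$$
t=A^Tx,\qquad u=\max_i t_i^2,\qquad N=Px^n=\sum_i\alpha_ia_i^n,\qquad \alpha=H^{-1}t^{\circ n}.
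$$

We abbreviate $F=F(x)=\|N\|_F^2$. The index $j$ always attains the maximum in $u$. Replacing $x$ by $-x$ if necessary, we take $t_j=\sqrt u$.

For a unit vector $z\perp x$, expansion at $\theta=0$ gives

$$
F(x\cos\theta+z\sin\theta)=F+2n\theta\langle N,x^{n-1}z\rangle+n\theta^2\Big[n\|P(x^{n-1}z)\|_F^2+(n-1)\langle N,x^{n-2}z^2\rangle-F\Big]+O(\theta^3).
$$

This yields the optimality conditions of [5, Proposition 3]. The point $x$ is *critical* if

$$
\langle N,x^{n-1}y\rangle=F\langle x,y\rangle\quad\text{for all }y. \tag{3}
$$

It is *second-order critical* if, in addition,

$$
F\|z\|^2\ge n\|P(x^{n-1}z)\|_F^2+(n-1)\langle N,x^{n-2}z^2\rangle\quad\text{for all }z\perp x. \tag{4}
$$

If (3) holds and (4) is strict for all $z\ne0$, then $x$ is a strict local maximizer. Taking $z=a_i-t_ix$ in (4) and using (3) gives

$$
F\big(1+2(n-1)t_i^2\big)\ge n\|P(x^{n-1}a_i)\|_F^2+(n-1)\langle N,x^{n-2}a_i^2\rangle. \tag{5}
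$$

**Definition 2.1.** A local maximum of $F$ is *bad* if its value is less than 1. A second-order critical point $x$ is *spurious* if $F(x)>0$ and $x\notin\{\pm a_i\}$. The landscape is *benign* if it has no spurious points.

A spurious point has $0<u<1$. Since $F$ cannot vanish on an open subset of the sphere, every bad local maximizer is spurious.

*Remark 2.1.* For linearly independent components, the one-mode unfolding of $\sum_i\beta_ia_i^n$ has rank equal to the number of nonzero $\beta_i$. Thus $F(x)=1$ only at the points $\pm a_i$.

*Remark 2.2.* The function $F$ is homogeneous and depends only on the projection of $x$ onto $\operatorname{Span}\{a_i\}$. Spurious points lie in this span by (3). A strict local maximizer within the span remains one in any larger ambient space.

## 3 Bad Local Maxima

### 3.1 Counterexamples

We call the components *equiangular with correlation* $\rho\in(0,1)$ if $G=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$. Such components are linearly independent, with $\kappa=1+r\rho/(1-\rho)$. Let $x_*$ be the unit vector in the direction of $\sum_ia_i$.

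**Proposition 3.1.** *For equiangular components, $x_*$ is a strict bad local maximizer whenever*

$$
\kappa>2n-1+\frac{nr\rho^n}{1-\rho^n}. \tag{6}
$$

*It is still spurious when (6) holds with equality. For $n=2$, condition (6) reads $(r-2)\rho>2$.*

The example in the introduction has $r=5$ and $\rho=7/8$. An extra mode at the center of a simplex is a known phenomenon for Gaussian mixtures [2]. Proposition 3.1 shows that it survives the correction by $H^{-1}$ in (2).

**Theorem 3.1 (Failure of the Conjecture).** *In each of the following cases, there is a nonempty open set of linearly independent components for which $F$ has a bad local maximum:*

1. *any $n\ge2$ and any $d\ge r\ge5$;*
2. *$n=2$ and any $d\ge r=4$;*
3. *any $n\ge2$, under the constraint $\kappa<K$, where $K>2n-1$ is arbitrary and $d\ge r\ge r_0(n,K)$.*

Because these sets are open, a genericity assumption does not restore the conjecture. The theorem concerns SPM rather than the hardness of decomposition, since linearly independent components can always be found by simultaneous diagonalization [7].

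### 3.2 Failure from a Random Start

For $n=2$ and step size $\gamma>0$, SPM iterates

$$
x\leftarrow\frac{x+\gamma Nx}{\|x+\gamma Nx\|},\qquad N=P(xx^T). \tag{7}
$$

The bad maximum can attract nearly the whole sphere.

**Theorem 3.2.** *Fix $\rho\in(0,1)$ and $\gamma>0$, and take $r=d$ equiangular components with correlation $\rho$. From a uniformly random start, iteration (7) converges to $\pm x_*$ with probability tending to one as $r\to\infty$. Moreover, $F(x_*)=1-O(1/r)$, while $\langle x_*,a_i\rangle^2\to\rho$ for every $i$.*

In this example the limit is far from every component, although its objective value is close to the global maximum.

## 4 Conditions for a Benign Landscape

### 4.1 Exact Thresholds for Two Modes

When $n=2$, the elements of $\mathcal A$ are symmetric matrices. The next lemma says that if such a matrix is concentrated on one direction, then that direction is close to a component.

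**Lemma 4.1.** *Let $n=2$ and let the components be linearly independent. For every $M\in\mathcal A$ and every unit vector $x$,*

$$
(1-u)\|Mx\|^2\le\kappa\,u\,\|M(I-xx^T)\|_F^2.
$$

At a critical point, the lemma bounds the ratio of $F/(1-F)$ to $u/(1-u)$ by $\kappa$. We then test the Hessian in the direction of the nearest component, a device also used in [3, 4, 5]. At a spurious point, this test forces the same ratio to exceed 3.

**Theorem 4.1 (Two-Mode Landscape).** *Let $n=2$ and let the components be linearly independent.*

1. *If $\kappa\le3$, the landscape is benign.*
2. *If $\kappa>3$, every spurious point satisfies*
$$
F(x)\le1-\frac{3\kappa-1}{(\kappa-1)^3}.
$$
*For each $r\ge5$, equality is attained by a family with $\kappa=(3r-4)/(r-4)$.*
3. *If $r\le3$, the landscape is benign for every $\kappa$.*

By Theorem 3.1, the number 3 is best possible in both parts 1 and 3. The theorem also extends the orthonormal result of [9, Theorem 3.2] to the largest possible range of condition numbers.

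**Corollary 4.1.** *Let $n=2$ and let the components be linearly independent, with $\kappa\le3$ or $r\le3$. The local maximizers of $\|M\|$ over $\{M\in\mathcal A:\|M\|_F=1\}$ are exactly the matrices $\pm a_ia_i^T$. The bound on $\kappa$ cannot be raised.*

### 4.2 Perturbed Subspaces

In applications, $\mathcal A$ is estimated from a noisy tensor. Let $\widehat P$ be the orthogonal projection onto a space of symmetric matrices, and put $\widehat F(x)=\|\widehat P(xx^T)\|_F^2$.

**Theorem 4.2.** *Suppose that $n=2$, $\kappa<3$, and $\|\widehat P-P\|\le\delta$ in operator norm. Every second-order critical point $x$ of $\widehat F$ satisfies*

$$
\min\Big\{\widehat F(x),\ 1-\max_i\langle a_i,x\rangle^2\Big\}\le\frac{96\,\delta}{3-\kappa}.
$$

Thus every such point either has a small value or is close to a component. The order in $\delta$ agrees with [5, Theorem 7], and the bound now holds up to the sharp threshold. That theorem also counts the critical points and admits some linearly dependent families, so neither statement contains the other.

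### 4.3 More Than Two Modes

**Theorem 4.3.** *Let $n\ge3$.*

1. *If the components are linearly independent and $\kappa\le n/8$, the landscape is benign.*
2. *For every $K<2n-1$ there is $\vartheta_0(n,K)>0$ such that the landscape is benign whenever $\|G\|\le K$ and $\vartheta\le\vartheta_0$. Here $r$ may exceed $d$.*

Part 1 and Theorem 3.1 place the threshold for $\kappa$ between $n/8$ and $2n-1$. The constant in part 2 is sharp. Indeed, equiangular components with fixed $\kappa>2n-1$ and $r\to\infty$ satisfy (6), while $\|G\|\le\kappa$ and $\vartheta\to0$.

### 4.4 Random Components

**Theorem 4.4.** *Fix $n\ge2$, and let $a_1,\dots,a_r$ be independent and uniform on the unit sphere, with $r\le d$. The landscape is benign with probability tending to one as $d\to\infty$. For $n\ge3$, the same holds when $r\le Cd$, for any fixed $C<(\sqrt{2n-1}-1)^2$.*

The case $n=2$ needs its own argument, because $\kappa$ is unbounded and $\|G\|\to4$ when $r=d$.

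## 5 Proofs

### 5.1 Auxiliary Lemmas

**Lemma 5.1.** *Let $x$ be spurious and let $z=(a_j-t_jx)/\sqrt{1-u}$. Then $F>u^n$ and*

$$
1\ge\frac{n\,u^{n-1}(1-u)}{F-u^n}+\frac{n-1}{F}\langle N,x^{n-2}z^2\rangle. \tag{8}
$$

*Proof.* Let $M=a_j^n-(t_j^n/F)N\in\mathcal A$. Since $\langle N,a_j^n\rangle=t_j^n$, we have $\|M\|_F^2=1-u^n/F$. By (3), $\langle M,x^{n-1}z\rangle=t_j^{n-1}\sqrt{1-u}$, which is nonzero. Hence $F>u^n$, and the Cauchy–Schwarz inequality gives

$$
\|P(x^{n-1}z)\|_F^2\ge \frac{Fu^{n-1}(1-u)}{F-u^n}.
$$

Substitute this into (4). ∎

Now let $n=2$, and let $x$ be critical with $F>0$. Then $Nx=Fx$. Put $\mathcal A_0=\{M\in\mathcal A:x^TMx=0\}$. In an orthonormal basis beginning with $x$, write

$$
N=F\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix},\qquad M=\begin{pmatrix}0&z^T\\z&B\end{pmatrix}\quad\text{for }M\in\mathcal A_0. \tag{9}
$$

Since $\langle M,N\rangle=x^TMx$ on $\mathcal A$, we have $\mathcal A_0=\mathcal A\cap N^\perp$ and $\langle B,\Sigma\rangle=0$.

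**Lemma 5.2.** *In this notation:*

1. *If $x$ is second-order critical, then $2z^T\Sigma z\le\|B\|_F^2$ for all $M\in\mathcal A_0$.*
2. *If $\Sigma\prec I$ and $2z^T(I-\Sigma)^{-1}z<F\|M\|_F^2$ for all nonzero $M\in\mathcal A_0$, then $x$ is a strict local maximizer.*

*Proof.* For $y\perp x$, we have $P(xy)\in\mathcal A_0$ and $\langle M,P(xy)\rangle=z^Ty$. Condition (4) becomes

$$
2\|P(xy)\|_F^2\le F\,y^T(I-\Sigma)y.
$$

For part 1, expanding $\|P(xz)-M/2\|_F^2\ge0$ gives $2\|P(xz)\|_F^2\ge\|z\|^2-\|B\|_F^2/2$. Combine this with (4) at $y=z$, and use $0<F\le1$.

For part 2, let $y\ne0$ and $M=P(xy)$. If $M=0$, then (4) is strict. Otherwise,

$$
\|M\|_F^4=(z^Ty)^2\le z^T(I-\Sigma)^{-1}z\cdot y^T(I-\Sigma)y<\tfrac F2\|M\|_F^2\;y^T(I-\Sigma)y,
$$

and (4) is again strict. ∎

We also record a bound on $H$. Let $h=\max_i\sum_{l\ne i}|G_{il}|^n$. Since $\sum_lG_{il}^2\le\|G\|$, we have $h\le\vartheta^{n-2}\|G\|$. If $h\le1/2$, then $H\alpha=t^{\circ n}$ implies $\|\alpha\|_\infty\le2u^{n/2}$, and so

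$$
\|H-I\|\le h,\qquad\|\alpha-t^{\circ n}\|_\infty\le2h\,u^{n/2}. \tag{10}
$$

### 5.2 Proof of Proposition 3.1

By Remark 2.2 we may take $d=r$. At $x_*$, every $t_i^2$ equals $u=(1+(r-1)\rho)/r$. The matrix $H$ has eigenvalue $\eta=1+(r-1)\rho^n$ on $\mathbf 1$ and eigenvalue $1-\rho^n$ on $\mathbf 1^\perp$. Hence $N=(u^{n/2}/\eta)\sum_ia_i^n$, and (3) holds.

For a unit vector $z\perp x_*$, the vector $A^Tz$ is orthogonal to $\mathbf 1$ and has squared norm $1-\rho$. Therefore

$$
F=\frac{\kappa\,u^{n-1}(1-\rho)}{\eta},\qquad
\|P(x_*^{n-1}z)\|_F^2=\frac{u^{n-1}(1-\rho)}{1-\rho^n},\qquad
\langle N,x_*^{n-2}z^2\rangle=\frac{u^{n-1}(1-\rho)}{\eta}. \tag{11}
$$

So (4) is equivalent to $\kappa\ge n-1+n\eta/(1-\rho^n)$, and the right side equals that of (6). Remark 2.1 gives $F<1$. For $n=2$, substituting $\kappa=1+r\rho/(1-\rho)$ reduces (6) to $r\rho>2(1+\rho)$. ∎

### 5.3 Proof of Theorem 3.1

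The projection $P$ depends continuously on the components wherever $H$ is invertible. Around a strict bad local maximizer there is a small closed cap on which $F<1$ and on whose boundary $F$ is smaller than at the center. Both properties persist under small perturbations of the components, so a bad local maximum persists as well. It therefore suffices to give one strict example in each case.

*Case 1.* Condition (6) can be written as

$$
r\Big(\frac{\rho}{1-\rho}-\frac{n\rho^n}{1-\rho^n}\Big)>2(n-1).
$$

The expression in parentheses tends to $(n-1)/2$ as $\rho\to1$. Thus (6) holds for $r\ge5$ and $\rho$ close to 1.

*Case 3.* Fix $\kappa\in(2n-1,K)$ and let $r\to\infty$. Then $\rho=O(1/r)$, so the last term of (6) tends to zero.

*Case 2.* Set

$$
p_1=(-3,3),\quad p_2=(-7,-1),\quad p_3=(-17,-\tfrac12),\quad \pi=\tfrac1{28}(9,35,-16),\quad \Sigma_0=\begin{pmatrix}0&1\\1&4\end{pmatrix}.
$$

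Direct calculation gives

$$
\sum_i\pi_i=1,\qquad\sum_i\pi_ip_i=0,\qquad\sum_i\pi_ip_ip_i^T+101\,e_1e_1^T=\Sigma_0.
$$

Also, each point $p_i=(\xi,\zeta)$ satisfies

$$
2\xi\zeta+4\zeta^2=18,\qquad 6\zeta^2=24+\xi+11\zeta. \tag{12}
$$

For small $\varepsilon>0$, take components in $\mathbb R^3$ proportional to $b_i=(1,\varepsilon p_i)$ for $i\le3$ and $b_4=(0,1,0)$. The matrices $b_ib_i^T$ are linearly independent, because the $p_i$ are not collinear. Let $x=(1,0,0)$.

By the identities for $\pi$, the matrix $N=\operatorname{diag}(1,\varepsilon^2\Sigma_0)/(1+18\varepsilon^4)$ lies in $\mathcal A$. It satisfies $b_i^TNb_i=\langle b_i,x\rangle^2$ for all four $i$. Hence $N=P(xx^T)$, the point $x$ is critical, and $F=1/(1+18\varepsilon^4)<1$.

An element $M=\sum_i\beta_ib_ib_i^T$ of $\mathcal A_0$ has $\beta_1+\beta_2+\beta_3=0$. Its blocks are $\varepsilon z$ and $\varepsilon^2B$, where

$$
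z=\sum_{i\le3}\beta_ip_i,\qquad B=\sum_{i\le3}\beta_ip_ip_i^T+\beta_4e_1e_1^T.
$$

By (12), $B_{12}=-2B_{22}$ and $6B_{22}=z_1+11z_2$. It follows that

$$
\|B\|_F^2-2z^T\Sigma_0z=B_{11}^2+\tfrac14(z_1+3z_2)^2+20z_2^2,
$$

which is positive definite in the coordinates $(z,B_{11})$ of $\mathcal A_0$. Moreover,

$$
F\|M\|_F^2-2\varepsilon^2z^T(I-\varepsilon^2\Sigma_0)^{-1}z=\varepsilon^4\big(\|B\|_F^2-2z^T\Sigma_0z\big)+O(\varepsilon^6)\big(\|z\|^2+\|B\|_F^2\big).
$$

By Lemma 5.2, $x$ is a strict local maximizer when $\varepsilon$ is small. It remains one in $\mathbb R^d$ by Remark 2.2. For $d\ge4$, an arbitrarily small perturbation makes the four components linearly independent. ∎

### 5.4 Proof of Theorem 3.2

A bar denotes the average of the entries of a vector. Write $t=m\mathbf 1+y$ with $\bar y=0$, and set

$$
b=\frac{r\rho^2}{1+(r-1)\rho^2},\qquad g=t^{\circ3}-b\,\overline{t^{\circ2}}\,t,\qquad\gamma'=\frac{\gamma}{1+\rho}.
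$$

Inverting $H$ gives $\alpha\circ t=g/(1-\rho^2)$, and we have $A^TNx=G(\alpha\circ t)$. One step of (7) is therefore

$$
m^+=\theta(m+\gamma'\kappa\bar g),\qquad y^+=\theta\big(y+\gamma'(g-\bar g\mathbf 1)\big),
$$

where $\theta=\|x+\gamma Nx\|^{-1}\le1$ and

$$
\bar g=(1-b)m^3+(3-b)m\,\overline{y^{\circ2}}+\overline{y^{\circ3}}. \tag{13}
$$

As $r\to\infty$, we have $1-b=O(1/r)$, $\kappa/r\to\rho/(1-\rho)$ and $\kappa(1-b)\to1+1/\rho$.

By rotation invariance we may take $A=G^{1/2}$. Then $m=\sqrt{1+(r-1)\rho}\,\bar x$ and $y=\sqrt{1-\rho}\,(x-\bar x\mathbf 1)$. Represent the starting point as a normalized Gaussian vector. With probability tending to one, after a possible change of sign,

$$
r^{-0.55}\le m\le r^{-0.45},\qquad\|y\|_\infty\le r^{-0.45},\qquad\Big|\sum_iy_i^3\Big|\le r^{-0.9}.
$$

*First phase.* Suppose that the current point satisfies

$$
r^{-0.55}\le m\le r^{-0.4},\qquad\|y\|_\infty\le2r^{-0.45},\qquad\Big|\sum_iy_i^3\Big|\le2r^{-0.9}.
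$$

Then $\|g\|_\infty=O(r^{-1.2})$ and $\|y\|^2=1-\rho-o(1)$. So one step increases each of $\|y\|_\infty$ and $|\sum_iy_i^3|$ by at most $O(r^{-1.2})$. Also,

$$
\|Nx\|^2\le F\le\sum_it_i^4/(1-\rho^2)=o(1),
$$

so $\theta=1-o(1)$. By (13), $m^+=(1+2\rho\gamma'+o(1))m$.

By induction, the bounds on $y$ persist for the $O(\log r)$ steps needed to reach $m>r^{-0.4}$. At that time, $L:=\|y\|_\infty/m\le2r^{-0.05}$.

*Second phase.* Suppose that $m>0$ and $L\le1$. By (13), $\bar g\ge(1-b)m^3$. With $\xi=y/m$,

$$
\frac{g-\bar g\mathbf 1}{m^3}=\big(3-b-b\,\overline{\xi^{\circ2}}\big)\xi+3\big(\xi^{\circ2}-\overline{\xi^{\circ2}}\mathbf 1\big)+\big(\xi^{\circ3}-\overline{\xi^{\circ3}}\mathbf 1\big).
$$

The entries of this vector are at most $(3-b+5L)L$ in absolute value. Hence $m^+>0$ and

$$
L^+\le L\cdot\frac{1+\gamma'm^2(3-b+5L)}{1+\gamma'm^2\kappa(1-b)}.
$$

For $L\le2r^{-0.05}$ we have $3-b+5L=2+o(1)$, whereas $\kappa(1-b)\to1+1/\rho>2$. In addition, $2rm^2\ge\|t\|^2\ge1-\rho$. So for each large $r$, the ratio $L$ decreases geometrically to zero. This means that $x\to x_*$.

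Finally, (11) gives

$$
1-F(x_*)=\frac{(r-1)(1-\rho)^2}{r(1+(r-1)\rho^2)}=O(1/r),
$$

and $\langle x_*,a_i\rangle^2=(1+(r-1)\rho)/r\to\rho$. ∎

### 5.5 Proof of Lemma 4.1

Write $M=AY$, where $Y$ has rows $\beta_ia_i^T$. Then

$$
\|Mx\|^2\le\lambda_{\max}(G)\sum_i\beta_i^2t_i^2\le\lambda_{\max}(G)\,u\|\beta\|^2
$$

and

$$
\|M(I-xx^T)\|_F^2\ge\lambda_{\min}(G)\sum_i\beta_i^2(1-t_i^2)\ge\lambda_{\min}(G)(1-u)\|\beta\|^2.
$$

Combining the two inequalities proves the lemma. ∎

### 5.6 Proof of Theorem 4.1

*Parts 1 and 2.* Let $x$ be spurious. Then $\|Nx\|^2=F^2$ and $\|N(I-xx^T)\|_F^2=F-F^2$. Lemma 4.1 with $M=N$ shows that $F<1$ and

$$
q:=\frac{F(1-u)}{u(1-F)}\le\kappa. \tag{14}
$$

Let $z$ be as in Lemma 5.1. From $u=a_j^TNa_j=uF+(1-u)z^TNz$ we get $z^TNz/F=1/q$. The definition of $q$ also gives

$$
F=\frac{qu}{1+(q-1)u},\qquad F-u^2=u(1-u)\,\frac{q+(q-1)u}{1+(q-1)u}.
$$

Inequality (8) therefore reads

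$$
1\ge2\,\frac{1+(q-1)u}{q+(q-1)u}+\frac1q.
$$

The first term is positive by Lemma 5.1, so $q>1$. Clearing denominators, we obtain

$$
q(q-3)\ge(q^2-1)u. \tag{15}
$$

Thus $q>3$. Together with (14), this proves part 1.

For fixed $q$, the value $F$ increases with $u$. By (15),

$$
F\le\frac{q^2(q-3)}{(q-1)^3}=1-\frac{3q-1}{(q-1)^3}.
$$

The right side increases with $q$, so (14) gives the bound in part 2.

For equality, take equiangular components with $\rho=2/(r-2)$. Then $x_*$ is spurious and $\kappa=(3r-4)/(r-4)$. By (11), $q=\kappa$. Finally, $u=(3r-4)/(r(r-2))$ gives equality in (15).

*Part 3.* Take $d=r\le3$, and suppose that $x$ is spurious. Use the basis of (9), and write $a_i=(t_i,w_i)$. Put $c=\|\Sigma\|_F^2$. The identities $\|N\|_F^2=F$ and $a_i^TNa_i=t_i^2$ give

$$
c=\frac{1-F}{F}>0,\qquad w_i^T\Sigma w_i=c\,t_i^2. \tag{16}
$$

Since $t_j\neq0$, the matrix $\Sigma$ has a positive eigenvalue. There are two cases.

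*Case (a): $\Sigma\succeq0$.* Since $N=A\operatorname{diag}(\alpha)A^T\succeq0$, all $\alpha_i$ are nonnegative. Hence

$$
F=\sum_i\alpha_it_i^2\le u\operatorname{tr}N=uF(1+\operatorname{tr}\Sigma).
$$

With $s=(1-u)/u$, this yields $s^2\le(\operatorname{tr}\Sigma)^2\le2c$. On the other hand, $q=s/c$, and (15) gives

$$
s\ge\frac{3q-1}{q(q-3)}>\frac3q.
$$

Thus $s^2>3c$, a contradiction.

*Case (b): $r=3$ and $\Sigma=\operatorname{diag}(\sigma,-\nu)$ with $\sigma,\nu>0$.* All $\alpha_i$ are nonzero, and one is negative. Since $A^TN^{-1}A=\operatorname{diag}(1/\alpha_i)$, the corresponding vector $w_i=(\xi,\zeta)$ satisfies $\xi^2/\sigma<\zeta^2/\nu$. By (16), it also satisfies $\sigma\xi^2\ge\nu\zeta^2$. These two inequalities imply $\sigma>\nu$.

We claim that the map $M\mapsto B$ is injective on $\mathcal A_0$. Otherwise, some $M\in\mathcal A_0$ has $B=0$ and $z\ne0$. Its range is $\operatorname{Span}\{x,z\}$, and this range is spanned by the components that have nonzero coefficients in $M$. One of them has $t_i\ne0$, and its $w_i$ is a multiple of $z$. Then (16) gives $z^T\Sigma z>0$, contrary to Lemma 5.2.

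The space $\mathcal A_0$ has dimension two, as does the space of symmetric matrices orthogonal to $\Sigma$. So there are $M,M'\in\mathcal A_0$ with blocks $(z,B)$ and $(z',B')$, where

$$
B=\begin{pmatrix}\nu&0\\0&\sigma\end{pmatrix},\qquad B'=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

Each of $M$, $N$ and $M'$ has the form $ADA^T$ with $D$ diagonal. Therefore $MN^{-1}M'$ is symmetric. In blocks, this says that

$$
B\Sigma^{-1}z'=B'\Sigma^{-1}z\qquad\text{and}\qquad zz'^T+B\Sigma^{-1}B'\ \text{ is symmetric}.
$$

The first relation gives $z'=(-\sigma z_2/\nu^2,\,-\nu z_1/\sigma^2)$. The second then gives $\nu^3z_1^2-\sigma^3z_2^2=\sigma\nu c$. Consequently,

$$
z^T\Sigma z=\frac{\sigma^2}{\nu^2}\,c+\frac{\sigma^4-\nu^4}{\nu^3}\,z_2^2>c=\|B\|_F^2.
$$

This contradicts Lemma 5.2. ∎

### 5.7 Proof of Corollary 4.1

The matrices $\pm a_ia_i^T$ are global maximizers. Let $M$ be any local maximizer. After a change of sign, $\|M\|=x^TMx>0$ for some unit vector $x$.

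Since $x^TM'x\le\|M'\|$ for all $M'$, the matrix $M$ locally maximizes the linear function $M'\mapsto x^TM'x$ on the unit sphere of $\mathcal A$. Hence $M=N/\sqrt F$. For a unit vector $x'$ near $x$, the matrix $M'=P(x'x'^T)/\sqrt{F(x')}$ is near $M$, so

$$
\sqrt{F(x')}\le\|M'\|\le\|M\|=\sqrt{F(x)}.
$$

Thus $x$ is a local maximizer of $F$. Theorem 4.1 gives $x=\pm a_i$, and so $M=a_ia_i^T$.

For sharpness, take an equiangular example satisfying (6), with $\kappa$ arbitrarily close to 3. There $N\succeq0$, and (11) shows that its largest eigenvalue $F(x_*)$ is simple. Every feasible $M'$ near $N/\sqrt F$ therefore has a leading eigenvector $x'$ near $x_*$, and

$$
\|M'\|\le\sqrt{F(x')}\le\sqrt{F(x_*)}<1.
$$

Hence $N/\sqrt F$ is a local maximizer that is not global. ∎

### 5.8 Proof of Theorem 4.2

The claim is trivial unless $\delta\le1/10$ and $\widehat F=\widehat F(x)>0$. Put

$$
\widehat N=\widehat P(xx^T),\qquad X=\widehat F(1-u),\qquad Y=u(1-\widehat F).
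$$

Conditions (3)–(5) hold with $\widehat P$ in place of $P$.

The matrix $M=P\widehat N$ satisfies $\|M-\widehat N\|_F\le\delta\widehat F^{1/2}$. Apply Lemma 4.1 to $M$, take square roots, and divide by $\widehat F^{1/2}$. This gives

$$
\sqrt X\le\sqrt{\kappa Y}+\delta\big(\sqrt{1-u}+\sqrt{\kappa u}\big)\le\sqrt{\kappa Y}+2\delta.
$$

Hence $X\le\kappa Y+11\delta$.

Next, $\|\widehat P(xa_j)\|_F\ge\sqrt u-\delta$ and $a_j^T\widehat Na_j\ge u-\delta$. By (5),

$$
\widehat F(1+2u)\ge3u-5\delta,
$$

which is the same as $3Y\le X+5\delta$. Combining the two bounds yields $X\le48\delta/(3-\kappa)$.

If $u\le1/2$, then $\widehat F\le2X$. If $u>1/2$, the last display gives $\widehat F\ge1/2$, so $1-u\le2X$. ∎

### 5.9 Proof of Theorem 4.3, Part 1

Write $\Lambda=\lambda_{\max}(G)\ge1$ and $\mu=\lambda_{\min}(G)\le1$. The hypothesis implies $n\ge8$ and $\mu\ge8\Lambda/n$. The $2\times2$ principal submatrices of $G$ show that $\vartheta\le1-\mu$. Therefore

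$$
h\Lambda\le\Lambda^2(1-\mu)^{n-2}\le\Lambda^2e^{-6\Lambda}<1/400.
$$

Suppose that $x$ is spurious. Put $s=(1-u)/u$ and $\tau_l=t_l/t_j\in[-1,1]$. We bound the two terms of (8) separately.

*First term.* Write $x=t_j(a_j+\sqrt s\,y)$ with $y\perp a_j$ a unit vector. Let $y_l=\langle a_l,y\rangle$ and $g_l=|G_{jl}|$. Then $\tau_l-G_{jl}=\sqrt s\,y_l$ and $y_l^2\le1-g_l^2$. For $l\ne j$, factoring the difference of $n$th powers gives

$$
(\tau_l^n-G_{jl}^n)^2\le\frac{s\,y_l^2}{(1-g_l)^2}\le s\Big(2y_l^2+\frac{2g_l^2y_l^2}{(1-g_l)^2}\Big)\le s\Big(2y_l^2+\frac{4g_l^2}{\mu}\Big).
$$

The sum of these bounds is at most $s(2\Lambda+4\Lambda/\mu)\le6\kappa s$. By (2) and (10),

$$
F-u^n=\|P(x^n-t_j^na_j^n)\|_F^2\le\frac{6\kappa s\,u^n}{1-h}.
$$

So the first term of (8) satisfies

$$
Z:=\frac{nu^ns}{F-u^n}\ge\frac{n(1-h)}{6\kappa}\ge1.3.
$$

*Second term.* Let $z_l=\langle a_l,z\rangle$. We claim that

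$$
\sum_l|\tau_l|^{n-2}z_l^2\le4\Lambda u\,(s+3/n). \tag{17}
$$

If $u\le1/2$, the sum is at most $\Lambda\le2\Lambda us$. If $u>1/2$, the claim follows from the three bounds

$$
z_l^2\le(1-u)+(1-\tau_l^2),\qquad|\tau_l|^{n-4}(1-\tau_l^2)\le\frac2{n-2}\le\frac3n,\qquad\sum_l\tau_l^2\le\frac\Lambda u\le4\Lambda u.
$$

Now $\langle N,x^{n-2}z^2\rangle=\sum_l\alpha_lt_l^{n-2}z_l^2$, and $t_l^{2n-2}\ge0$. By (10) and (17),

$$
\frac{n-1}{F}\langle N,x^{n-2}z^2\rangle\ge-8h\Lambda\,\frac{u^n}{F}\,(ns+3)\ge-\frac{Z+3}{50}.
$$

Inequality (8) then gives $1\ge Z-(Z+3)/50>1.2$, a contradiction. ∎

### 5.10 Proof of Theorem 4.3, Part 2

The next lemma will also be used for random components.

**Lemma 5.3.** *Fix $n\ge2$. Consider a sequence of families with $\vartheta\to0$, $\|G\|=O(1)$ and $H\succeq(1-o(1))I$. Any corresponding sequence of spurious points satisfies*

$$
u\to0\qquad\text{and}\qquad F\ge(2n-1-o(1))\,u^{n-1}.
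$$

*Proof.* Projecting onto $a_j^n$ gives $\|P(x^{n-1}a_j)\|_F^2\ge u^{n-1}$. We also have

$$
\langle N,x^{n-2}a_j^2\rangle=\sum_l\alpha_lt_l^{n-2}G_{jl}^2\ge(1-o(1))u^{n-1}.
$$

For $n=2$ the left side equals $u$. For $n\ge3$ the bound follows from (10), since $h\to0$. By (5),

$$
F\big(1+2(n-1)u\big)\ge(2n-1-o(1))u^{n-1}. \tag{18}
$$

It remains to show that $u\to0$. Suppose that $u\to u_0>0$ along a subsequence. For fixed $\varepsilon>0$, at most $\|G\|/\varepsilon$ indices have $t_i^2>\varepsilon$. Their Gram matrix is $I+o(1)$, so their values $t_i^2$ sum to at most $1+o(1)$. Hence

$$
F\le(1+o(1))\sum_it_i^{2n}\le u^{n-1}+\varepsilon^{n-1}\|G\|+o(1).
$$

Since $\varepsilon$ is arbitrary, (18) forces $u_0=1$.

Write $x=\sqrt u\,a_j+\sqrt{1-u}\,y$ with $y\perp a_j$ a unit vector. By (2),

$$
\|P(a_j^{n-1}y)\|_F^2\le\|H^{-1}\|\,\vartheta^{2n-2}\|G\|=o(1).
$$

Expanding $x^n$, we find that $E=N-u^{n/2}a_j^n$ has norm $o(\sqrt{1-u})$. Then (3) gives

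$$
F\sqrt{1-u}=\langle N,x^{n-1}y\rangle=\langle E,x^{n-1}y\rangle=o(\sqrt{1-u}).
$$

This is impossible, because $u<1$ and $F\ge u^n\to1$. ∎

If part 2 failed, there would be a sequence of families with $\|G\|\le K$ and $\vartheta\to0$, each having a spurious point. By (10), $\|H-I\|\to0$. Lemma 5.3 would then give

$$
(2n-1-o(1))u^{n-1}\le F\le(1+o(1))\sum_it_i^{2n}\le(K+o(1))u^{n-1},
$$

contrary to $K<2n-1$. ∎

### 5.11 Proof of Theorem 4.4

Realize the $a_i$ as the normalized rows of an $r\times d$ standard Gaussian matrix $\Gamma$. For $r=O(d)$, standard Gaussian estimates [8] show that, with probability tending to one, all row norms are $(1+o(1))\sqrt d$, and

$$
\vartheta=o(1),\qquad\|G\|\le(1+\sqrt{r/d})^2+o(1).
$$

For $n\ge3$, the result now follows from part 2 of Theorem 4.3. The range $r\le d$ is included, since $(\sqrt5-1)^2>1$.

Let $n=2$ and $r\le d$. We need two further estimates, each of which holds with probability tending to one.

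*The matrix $H$.* Let $\Delta$ have zero diagonal and off-diagonal entries $G_{il}^2-1/d$. For distinct $i,l,m$, the fourth moments of the uniform distribution give

$$
\mathbb E[\Delta_{il}\Delta_{lm}\mid a_i,a_m]=\frac{2}{d(d+2)}\,\Delta_{im}.
$$

Hence each closed walk of length four on four distinct indices contributes $O(d^{-6})$ to $\mathbb E\operatorname{tr}\Delta^4$. Each of the other $O(r^3)$ walks contributes $O(d^{-4})$, by Hölder's inequality. Thus $\mathbb E\operatorname{tr}\Delta^4=O(1/d)$. With errors measured in spectral norm, we conclude that

$$
H=I+\frac{\mathbf 1\mathbf 1^T}{d}+o(1),\qquad H^{-1}=I-\frac{\mathbf 1\mathbf 1^T}{d+r}+o(1). \tag{19}
$$

*Weighted sums.* We claim that, for all unit vectors $x$ and all $\omega\in[0,1]^r$,

$$
\sum_i\omega_it_i^2\le2.6+3.375\,p,\qquad\text{where }p=\frac1d\sum_i\omega_i. \tag{20}
$$

For fixed $p$, let $\Omega$ be the set of vectors $(\sqrt{\omega_i}\,v_i)_i$ with $\|v\|\le1$, $\omega\in[0,1]^r$ and $\sum_i\omega_i\le pd$. For unit vectors $x,x'$ and for $y,y'\in\Omega$,

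$$
\|yx^T-y'x'^T\|_F^2\le\|x-x'\|^2+\|y-y'\|^2.
$$

The Sudakov–Fernique inequality [8] states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. With $g$ a standard Gaussian vector, it gives

$$
\mathbb E\sup_{\|x\|=1,\,y\in\Omega}y^T\Gamma x\le\sqrt d+\mathbb E\sup_{y\in\Omega}\langle g,y\rangle.
$$

For $y\in\Omega$ we have $\langle g,y\rangle^2\le\frac32pd+\sum_i(g_i^2-\frac32)_+$, and

$$
\mathbb E\big(g_1^2-\tfrac32\big)_+=\sqrt{3/\pi}\,e^{-3/4}-\mathbb P\big(g_1>\sqrt{3/2}\big)<0.352.
$$

The supremum is a 1-Lipschitz function of $\Gamma$. Gaussian concentration and a union bound over the integer values of $pd$ show that, uniformly in $x$ and $\omega$,

$$
\sum_i\omega_it_i^2\le\big(1+\sqrt{1.5p+0.352}\big)^2+o(1).
$$

Since $(1+\sqrt v)^2\le1.8+2.25v$ for $v\ge0$, this proves (20).

*Excluding spurious points.* It suffices to show that no sequence of families with $d\to\infty$ that satisfies these estimates can have spurious points. Suppose one does, and define

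$$
m=\|t\|^2,\qquad V=\frac1u\sum_it_i^4,\qquad p=\frac{m}{du},\qquad f=\frac Fu.
$$

Then $V\le m\le4+o(1)$ and $p\le1$. Lemma 5.3 gives $u\to0$ and $f\ge3-o(1)$. By (2), (19) and $r\le d$, we have $f\le V-pm/2+o(1)$.

Formulas (2) and (19) also give, uniformly in $i$,

$$
\|P(xa_i)\|_F^2\ge(1-o(1))\,(Ht^{\circ2})_i-\frac{(Gt)_i^2}{d}.
$$

Insert this into (5), where $a_i^TNa_i=t_i^2$. Multiply by $t_i^2/u$ and sum over $i$. By (19), $(t^{\circ2})^THt^{\circ2}/u=V+pm+o(1)$. Since $\|Gt\|=O(1)$, we obtain $fm\ge3V+2pm-o(1)$.

Pass to a subsequence along which $m$, $V$, $p$ and $f$ converge. Their limits satisfy

$$
3\le f\le V-\tfrac12pm,\qquad fm\ge3V+2pm,\qquad V\le m\le4.
$$

In particular, $m\ge3$ and $V\ge3+1.5p$. Eliminating $f$ gives

$$
V(m-3)\ge pm\big(2+\tfrac m2\big)\ge16p(m-3),
$$

where the last step uses $(m-4)(m-24)\ge0$. If $m>3$, then $V\ge16p$. If $m=3$, then $p=0$, and the same bound holds.

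Finally, (20) with $\omega_i=t_i^2/u$ gives $V\le2.6+3.375p$. Combined with $V\ge3+1.5p$, this forces $p>0.21$. Combined with $V\ge16p$, it forces $p<0.21$. This contradiction completes the proof. ∎

## 6 Conclusion

Linear independence alone does not make the SPM landscape benign, and a bad local maximum can attract nearly every random start. For two-mode unfoldings, the exact limits are condition number 3 and rank 3. In particular, a whitening step [1, 4] removes all bad local maxima as soon as it brings the condition number of the normalized components down to 3. For random components with $r\le d$, no whitening is needed with high probability. For $n\ge3$ and components of arbitrary coherence, we have determined the threshold only up to a constant factor, and whether it equals $2n-1$ remains open.

## References

1. A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research* 15 (2014).
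2. H. Edelsbrunner, B. T. Fasy, and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete & Computational Geometry* 49 (2013).
3. C. Fiedler, M. Fornasier, T. Klock, and M. Rauchensteiner. Stable recovery of entangled weights: towards robust identification of deep neural networks from minimal samples. arXiv:2101.07150.
4. M. Fornasier, J. Vybíral, and I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. *Information and Inference* 10 (2021).
5. J. Kileel, T. Klock, and J. M. Pereira. Landscape analysis of an improved power method for tensor decomposition. *Advances in Neural Information Processing Systems* 34 (2021). arXiv:2110.15821.
6. J. Kileel and J. M. Pereira. Subspace power method for symmetric tensor decomposition. *Numerical Algorithms* (2025). Preprint arXiv:1912.04007.
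7. S. E. Leurgans, R. T. Ross, and R. B. Abel. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications* 14 (1993).
8. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
9. M. Wang and Y. S. Song. Tensor decompositions via two-mode higher-order SVD (HOSVD). *AISTATS* (2017). arXiv:1612.03839.
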